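\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sm}{\setminus}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}\ }

\title{On Suppression, Joins, and Differential Privacy:\\ Or, Exact Answers to Queries of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask two questions about publishing statistics of graphs and relational databases. Can one obtain differential privacy by leaving out some individuals and reporting the exact answers on the rest? If so, how many must be left out? Li, Qardaji and Su showed that sampling and pruning suffice for a histogram. We show that suppression suffices for every workload of bounded arity, that is, whenever each query is a sum of contributions that involve at most $r$ individuals each. For $m$ such queries with integer answers bounded by $U$, an $(\epsilon,\delta)$-differentially private algorithm suppresses at most $((m\log U+\log(1/\delta))/\epsilon)^{C_r}$ individuals and outputs the exact answers on the remaining data. No further assumption is made on the data or on the sensitivity of the queries. For example, for fixed $r$, the counts of all $r$-vertex subgraphs of an $n$-vertex graph can be published exactly under node privacy after deleting $(\log(n/\delta)/\epsilon)^{O(1)}$ vertices. The result is one of feasibility: the exponent $C_r$ depends only on $r$ but is large, and the algorithm does not run in polynomial time. On the negative side, a single distinct-count query of unbounded arity can require suppressing $\Omega(\min\{U,1/\delta\})$ individuals.
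\end{abstract}

\section{Introduction}

Consider a curator who holds data about many individuals and wants to publish a list of statistics. The usual route to differential privacy~\cite{DMNS06} is to perturb the statistics. The published numbers then need not describe any real population, and they may contradict one another. An older practice is suppression: withhold some individuals and tell the truth about the others.

Li, Qardaji and Su~\cite{LQS11} proved that the older practice can meet the newer standard. They sample the records, group them by a fixed rule, and delete the groups with fewer than $k$ members. The resulting histogram is exact for the surviving records, and it is $(\epsilon,\delta)$-differentially private. They proposed sampling and pruning as a general alternative to output perturbation.

Their proof uses the fact that records in one cell are interchangeable. In a social network or a database with joins, individuals interact and no two need be alike. The number of triangles that a vertex contributes depends on which other vertices are kept. Removing the conspicuous vertices changes the contributions of the others, which may make them conspicuous in turn. This leads to our two questions. Does suppression alone still give differential privacy when individuals interact? And can the number of suppressed individuals be kept small on every dataset?

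Recent general-purpose mechanisms come close to this goal. Given a function $f$, they look at its values on all datasets obtained by removing at most $\lambda$ individuals. They output a number between the smallest and largest of these values~\cite{FDY22,LRSS25} or, for vector-valued $f$, a point in their convex hull~\cite{AAS26}. Such a point need not be a value of $f$. For example, average the vertex and edge counts of the cliques on $s-2$ and $s+2$ vertices. The result is $s$ vertices and $\binom s2+2$ edges, which no graph has. We require the output to be one of the values themselves.

We find that a bound on \emph{arity} is enough. A query has arity $r$ if it is a sum of contributions that each involve at most $r$ individuals. This covers subgraph counts, and counts and sums over joins of a fixed number of tables whose rows each belong to one individual. We make three contributions.

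\begin{itemize}
\item We prove that any $m$ queries of arity $r$, with integer answers bounded by $U$, can be answered exactly and with $(\epsilon,\delta)$-differential privacy after suppressing at most
\[
\left(\frac{m\log U+\log(1/\delta)}{\epsilon}\right)^{C_r}
\]
individuals (Theorem~\ref{thm:main}). The same individuals are suppressed for all $m$ queries. The size of the dataset enters only through $\log U$, and one individual may take part in any number of contributions. Pure differential privacy is possible too, if exactness may fail with small probability.

\item We identify a form of ``hiding in a crowd'' that survives interaction. For every such workload and every dataset there is a small \emph{reserve} of individuals and one answer with the following property: after any $k$ individuals are removed, that answer can be reproduced exactly by choosing which other members of the reserve to keep (Theorem~\ref{thm:reserve}). For fixed $r$, the size of the reserve is polynomial in $k$ and in the length of the answer. Most of our work goes into this statement.

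\item We show limits of the approach. With unbounded arity, one distinct-count query can force the suppression of $\Omega(\min\{U,1/\delta\})$ individuals, which for small $\delta$ is exponential in the length of the answer (Proposition~\ref{prop:distinct}). With arity one and small $\delta$, of the order of $m\log(1/\delta)/\epsilon$ suppressions can be needed (Proposition~\ref{prop:hist}).
\end{itemize}

These results determine what is possible in principle. The exponent $C_r$ is large, and our algorithm uses exhaustive search.

Section~\ref{sec:model} sets up the model and proves the lower bounds. Section~\ref{sec:result} presents the main result. Sections~\ref{sec:related} and~\ref{sec:concl} contain related work and conclusions. The longer proofs are in the appendix.

\section{Differential Privacy by Suppression}\label{sec:model}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two.

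\subsection{Differential Privacy}

A dataset $D$ has a finite set $V(D)$ of individuals. For $S\subseteq V(D)$, the dataset $D[S]$ is what remains after erasing everything that involves an individual outside $S$. Thus $V(D[S])=S$, and $D[S][S']=D[S']$ for $S'\subseteq S$. Two datasets are \emph{neighbors} if one is obtained from the other by erasing one individual. For a graph, the individuals are the vertices, $D[S]$ is the induced subgraph, and the resulting notion is node privacy. Algorithms are defined on a public class of datasets that is closed under erasure, such as all graphs with at most $n$ vertices.

\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
An algorithm $\cA$ is $(\epsilon,\delta)$-DP if
$\Pr[\cA(D)\in O]\le e^\epsilon\Pr[\cA(D')\in O]+\delta$
for all neighbors $D,D'$ and all sets $O$ of outputs. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{definition}

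\subsection{Queries of Bounded Arity}

Every integer-valued function $\phi$ on the subsets of a finite set has a unique expansion
\[
\phi(X)=\sum_{M\subseteq X}\phi_M,\qquad\text{where}\quad \phi_M=\sum_{G\subseteq M}(-1)^{|M\sm G|}\phi(G).
\]
We call the elements of the ground set \emph{variables}, the sets $M$ \emph{monomials}, and the numbers $\phi_M$ \emph{coefficients}. We say that $\phi$ has \emph{degree $d$} if $\phi_M=0$ whenever $|M|>d$, and that it has \emph{$b$ bits} if $|\phi(X)|<2^b$ for all $X$. Both terms denote upper bounds.

\begin{definition}[Arity]
An integer-valued query $f$ has \emph{arity $r$} if, for every dataset $D$, the function $S\mapsto f(D[S])$ has degree $r$. An \emph{$(r,m,U)$-workload} is a vector of $m$ queries of arity $r$ whose answers lie in $[-U,U]$, where $r,m\ge1$ and $U\ge2$.
\end{definition}

Histograms and marginal tables have arity one. The number of copies of an $r$-vertex pattern in a graph has arity $r$, whether or not the copies are required to be induced. An integer \texttt{SUM} or \texttt{COUNT} over a select-join query has arity $r$ if each joined row depends on at most $r$ individuals. Arity places no restriction on the number of edges or rows that belong to one individual.

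We will use three elementary facts.
\begin{itemize}
\item[(F1)] Two functions of degree $d$ that agree on all sets of size at most $d$ are equal, because they have the same coefficients.
\item[(F2)] Suppose the presence of each variable is replaced by a Boolean function of at most $c$ new variables. Then a function of degree $d$ becomes one of degree $cd$, because each monomial now depends on at most $cd$ variables. The number of bits does not grow.
\item[(F3)] Functions $\phi^1,\dots,\phi^s$ of degree $d$ with $b$ bits can be \emph{packed} into $\sum_l 2^{(l-1)(b+1)}\phi^l$. This function has degree $d$ and $s(b+1)$ bits, and its value determines the value of every $\phi^l$.
\end{itemize}

\subsection{Exact Release}

\begin{definition}[Exact release]
An algorithm $\cA$ is \emph{$(\lambda,\beta)$-exact} for $f$ if for every $D$, with probability at least $1-\beta$,
\[
\cA(D)=f(D[S])\quad\text{for some }S\subseteq V(D)\text{ with }|V(D)\sm S|\le\lambda .
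\]
\end{definition}

When $\beta=0$, the algorithm can be run as a suppression procedure. It draws its output, finds a matching set $S$, keeps $S$ secret, and publishes the true answer on $D[S]$. A small failure probability can always be moved into $\delta$.

\begin{prop}\label{prop:always}
If $f$ has an $\epsilon$-DP, $(\lambda,\beta)$-exact algorithm, then it has an $(\epsilon,(1+e^\epsilon)\beta)$-DP, $(\lambda,0)$-exact algorithm.
\end{prop}
\begin{proof}
Run the given algorithm $\cA$, and replace its output by $f(D)$ if no matching $S$ exists. Call the new algorithm $\cA'$. On every input, this changes the probability of each event by at most $\beta$. For neighbors $D,D'$ we get
$\Pr[\cA'(D)\in O]\le e^\epsilon\Pr[\cA(D')\in O]+\beta\le e^\epsilon\Pr[\cA'(D')\in O]+(1+e^\epsilon)\beta$.
\end{proof}

\subsection{Limits of Suppression}

Every function with a finite range has a private approximation in the convex hull of its nearby values~\cite{AAS26}. Exact release needs structure. Let the possible individuals be $1,\dots,U$, and let individual $t$ own the items $1,\dots,t$. Let $f_{\mathrm{dist}}$ count the distinct items in the dataset. Its answer is the name of the largest individual present.

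\begin{prop}\label{prop:distinct}
If an $(\epsilon,\delta)$-DP algorithm is $(\lambda,\beta)$-exact for $f_{\mathrm{dist}}$, for an integer $\lambda<U$, then
\[
1-\beta\le(\lambda+1)\left(\frac{e^\epsilon}{U-\lambda}+\delta\right).
\]
In particular, $\lambda+1=\Omega(\min\{U,1/\delta\})$ when $\epsilon\le1$ and $\beta\le1/2$.
\end{prop}
\begin{proof}
Let $D$ consist of a uniformly random sequence $t_0,\dots,t_\lambda$ of distinct individuals. An exact output equals some $t_j$. Given the other individuals, $t_j$ is uniform over $U-\lambda$ values. So on the dataset without $t_j$, the output equals $t_j$ with probability at most $1/(U-\lambda)$. Apply the privacy inequality and sum over $j$.
\end{proof}

Even for arity one, the number of queries and both privacy parameters have a cost.

\begin{prop}\label{prop:hist}
If an $(\epsilon,\delta)$-DP algorithm, with $\epsilon,\delta>0$, is $(\lambda,0)$-exact for an $m$-cell histogram on all datasets of at most $\lambda+m$ records, then
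$\lambda\ge \frac m\epsilon\ln\frac{\epsilon}{m\delta}-m$.
\end{prop}
\begin{proof}
Put $q=\lfloor\lambda/m\rfloor+1$ records in each cell. Since $mq>\lambda$, some published count is positive. If the $q$ records of cell $j$ are erased, the published count of cell $j$ is always zero. Applying the privacy inequality $q$ times, this count is positive on the original dataset with probability at most $\delta(e^{\epsilon q}-1)/(e^\epsilon-1)\le\delta e^{\epsilon q}/\epsilon$. Hence $1\le m\delta e^{\epsilon q}/\epsilon$.
\end{proof}

\section{Bounded Arity Meets Exact Release}\label{sec:result}

We first show that every workload of bounded arity has an answer that depends on no small set of individuals. We then select such an answer privately.

\subsection{An Analysis of Pruning}

An output cannot be private if every dataset that produces it contains the same individual. So we look for an answer that can still be produced after any $k$ individuals are removed.

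Pruning finds such an answer for every function, at a high price. Compute the answer. If some $k$ individuals are needed to produce it, remove them and start again. That answer can never recur, so the process ends. But it may take one round for every possible answer. Already for the edge count of a graph, the resulting bound exceeds the number of vertices.

To do better we must overcome two difficulties. The first is that each round of pruning changes the function, so there is no evident measure of progress. The second is that randomness typically hides each fixed set of individuals with good probability, whereas we need one answer that works for all sets of size $k$ at once. The query $f_{\mathrm{dist}}$ shows that the second requirement is really stronger. On a suitable random subset, its answer rarely names any given individual, but it always names somebody.

\subsection{Towards an Answer that Hides Everyone}

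In the next theorem, $g(R)$ stands for the answer after the set $R$ is removed.

\begin{theorem}[Reserve theorem]\label{thm:reserve}
For every $r\ge1$ there is an integer $c_r$ with the following property. Let $V$ be a finite set, let $g$ be a function of degree $r$ with $b\ge2$ bits on the subsets of $V$, and let $k\ge1$. Then there are a set $Z\subseteq V$ with $|Z|+k\le(kb)^{c_r}$ and an integer $y$ such that for every $T\subseteq V$ with $|T|\le k$,
\[
g(R)=y\quad\text{for some $R$ with }T\subseteq R\subseteq Z\cup T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:reserve}. It rests on three lemmas.

\mypara{Pruning stops.}
The first lemma handles the first difficulty. Suppose items $1,2,\dots$ are removed in order, and a sparse random set $H$ of items is secretly put back. Then, at a typical step, a short function of low degree cannot tell whether the latest item has been removed. Here $\TV$ denotes the total variation distance between the laws of two random variables.

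\begin{lemma}[Masking]\label{lem:mask}
For every $r\ge1$ there is an integer $a_r\ge1$ with the following property. For every integer $Q\ge2$ there are $L\le Q^{a_r}$ and a distribution $\cH$ on subsets of $[L]$ such that, for $H\sim\cH$:
\begin{enumerate}
\item $\Pr[x\in H]\le r/Q$ for every $x\in[L]$;
\item every function $F$ of degree $r$ with $Q$ bits on the subsets of $[L]$ satisfies
\[
\frac1L\sum_{i=1}^L\TV\bigl(F([i-1]\sm H),\,F([i]\sm H)\bigr)\le2\sqrt{r/Q}.
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:mask} gives the proof. The distribution $\cH$ does not depend on $F$. This lets us build the reserve greedily, always removing the set of at most $k$ individuals that is hardest to hide. At some step even the hardest set is well hidden.

\mypara{Few samples are harmful.}
We then draw a pool of independent samples from $\cH$. For any one set $T$, the pool is likely to hide $T$. The second lemma turns this into a statement with exponentially small failure probability, at the cost of discarding a few samples. A property of finite sequences is \emph{hereditary} if the empty sequence has it and it passes to subsequences.

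\begin{lemma}[Cleaning]\label{lem:clean}
Let $P,K\ge1$ be integers and let $P'=64P^2K$. Suppose that $P'$ independent samples from a distribution on a finite set have a given hereditary property with probability at least $1/2$. Then, with probability at least $1-2\cdot4^{-K}$, a sequence of $P$ independent samples has the property after deleting fewer than $K$ entries.
\end{lemma}

Appendix~\ref{app:clean} gives the proof.

\mypara{Harmful samples can be avoided.}
Which samples must be discarded depends on $T$, while the answer must not. The third lemma finds $K$ disjoint parts of the pool that all give the same answer. For every $T$, one of these parts contains no discarded sample.

\begin{lemma}[Interchangeable blocks]\label{lem:blocks}
For every $d\ge1$ there is an integer $e_d\ge1$ with the following property. Let $q,b\ge2$, and let $\phi$ be a function of degree $d$ with $b$ bits on at least $(qb)^{e_d}$ variables. Then there are disjoint nonempty sets $X_1,\dots,X_q$ of equal size such that $\phi(\bigcup_{\alpha\in I}X_\alpha)$ depends only on $|I|$, for $I\subseteq[q]$.
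\end{lemma}

Appendix~\ref{app:blocks} gives the proof. This is a statement of Ramsey type, and what matters for us is that the bound is polynomial in $q$ and $b$.

\subsection{Privacy of Exact Release}

By (F3), an $(r,m,U)$-workload is equivalent to one query $f$ of arity $r$ with values in $\mathcal Y=\{y\in\mathbb Z:|y|<2^b\}$, where $b=m(\lceil\log(U+1)\rceil+1)$. For an integer $\ell\ge1$, define
\[
\mathsf{crowd}_\ell(D,y)=\min\bigl\{|T| : T\subseteq V(D),\ \text{no }S\subseteq V(D)\sm T\text{ has }|S|\ge\ell\text{ and }f(D[S])=y\bigr\}.
\]
This is the number of individuals who must leave before $y$ stops being an answer on a large subset. The minimum exists because $T=V(D)$ qualifies. The algorithm below follows the pattern of~\cite{FDY22,LRSS25,AAS26}. Its score is the depth of~\cite{AAS26} with the convex hull omitted.

\begin{alg}[Exact release]\label{alg:main}
Given $\epsilon$ and $\beta$, set
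\[
k=\Bigl\lceil\tfrac2\epsilon\ln\tfrac{2^{b+2}}\beta\Bigr\rceil,\qquad \lambda_0=(kb)^{c_r},\qquad \rho=\Bigl\lceil\tfrac2\epsilon\ln\tfrac4\beta\Bigr\rceil .
\]
\begin{enumerate}
\item Draw $\xi\in\mathbb Z$ with probability proportional to $e^{-\epsilon|\xi|/2}$, and let $\ell=|V(D)|-\lambda_0-\rho+\xi$.
\item If $\ell\le0$, output $f(D[\emptyset])$.
\item Otherwise output $y\in\mathcal Y$ with probability proportional to $\exp\bigl(\frac\epsilon2\,\mathsf{crowd}_\ell(D,y)\bigr)$.
\end{enumerate}
\end{alg}

\begin{theorem}[Main result]\label{thm:main}
For every $r\ge1$ there is a constant $C_r$ such that, for all $\epsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$, every $(r,m,U)$-workload has
\begin{enumerate}
\item an $\epsilon$-DP, $(\lambda,\beta)$-exact algorithm with $\lambda\le\bigl((m\log U+\log(1/\beta))/\epsilon\bigr)^{C_r}$, and
\item an $(\epsilon,\delta)$-DP, $(\lambda,0)$-exact algorithm with $\lambda\le\bigl((m\log U+\log(1/\delta))/\epsilon\bigr)^{C_r}$.
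\end{enumerate}
\end{theorem}
\begin{proof}
The second part follows from the first by Proposition~\ref{prop:always} with $\beta=\delta/4$, after increasing $C_r$. For the first part we use Algorithm~\ref{alg:main} and $\lambda=\lambda_0+2\rho$. This obeys the stated bound because $b=O(m\log U)$.

\emph{Privacy.} Let $D'$ be $D$ without the individual $t$. The probability of each value of $\ell$ changes by a factor of at most $e^{\epsilon/2}$. Fix $\ell$. If $\ell\le0$, the two outputs are equal. If $\ell\ge1$, then
\[
\mathsf{crowd}_\ell(D',y)\le\mathsf{crowd}_\ell(D,y)\le\mathsf{crowd}_\ell(D',y)+1 .
\]
Indeed, if $T$ qualifies for $D$ then $T\sm\{t\}$ qualifies for $D'$, and if $T$ qualifies for $D'$ then $T\cup\{t\}$ qualifies for $D$. So in passing from $D'$ to $D$, each weight in Step~3 grows by a factor in $[1,e^{\epsilon/2}]$, and so does the sum of the weights. Each output probability therefore changes by a factor of at most $e^{\epsilon/2}$. Together, the two steps are $\epsilon$-DP.

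\emph{Exactness.} Let $V=V(D)$. We have $\Pr[|\xi|>\rho]\le2e^{-\epsilon\rho/2}\le\beta/2$. Suppose $|\xi|\le\rho$, so that $|V|-\lambda\le\ell\le|V|-\lambda_0$. If $\ell\le0$, then $|V|\le\lambda$, and $S=\emptyset$ matches the output. Otherwise apply Theorem~\ref{thm:reserve} to $g(R)=f(D[V\sm R])$, which has degree $r$ by (F2). The sets $R$ that it provides have size at most $\lambda_0$, so its value $y$ has $\mathsf{crowd}_\ell(D,y)>k$. Outputs with score zero thus have total probability at most $2^{b+1}e^{-\epsilon k/2}\le\beta/2$. An output with positive score equals $f(D[S])$ for some $S$ with $|S|\ge\ell\ge|V|-\lambda$.
\end{proof}

\subsection{Publishing Graphs}

Exact answers are consistent with one another, so they can be presented as a dataset.

\begin{cor}\label{cor:graph}
Fix $r\ge1$, and let $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. There is an $(\epsilon,\delta)$-node-private algorithm that maps every graph $G$ with at most $n$ vertices to a graph $\widetilde G$ with the following property. For some set $S$ that omits at most $(\log(n/\delta)/\epsilon)^{O_r(1)}$ vertices of $G$, every graph on at most $r$ vertices has exactly as many induced copies in $\widetilde G$ as in $G[S]$.
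\end{cor}
\begin{proof}
These counts form an $(r,m,n^r)$-workload in which $m$ depends only on $r$. Release them by the second part of Theorem~\ref{thm:main}. Then output the first graph, in a fixed public order, that has the released counts. Such a graph exists, and this last step does not access $G$.
\end{proof}

\subsection{Remarks on the Result}

Any quantity computed from the released answers, such as a clustering coefficient, is its true value on $D[S]$. Its error is therefore at most the largest change that removing $\lambda$ individuals from the actual dataset can cause. This holds for all such quantities at once, whether or not they are convex or continuous functions of the answers.

The privacy proof does not use arity. If an analyst submits a query with values in $\mathcal Y$ and misstates its arity, Algorithm~\ref{alg:main} remains private, although it may fail to be exact. The conversion in Proposition~\ref{prop:always} does need the exactness guarantee.

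The workload must be fixed in advance. Separate releases compose as usual, but they refer to different sets $S$. When $|\xi|\le\rho$, exhaustive search computes the scores on a dataset of $n$ individuals from $n^{O(\lambda)}$ evaluations of $f$. We have not tried to reduce $C_r$, and our lower bound for bounded arity is only linear in $m$.

\section{Related Work}\label{sec:related}

Chaudhuri and Mishra~\cite{CM06} studied when a random sample of a table is private. Li, Qardaji and Su~\cite{LQS11} showed that sampling followed by safe $k$-anonymization is differentially private, and raised the prospect of replacing output noise by sampling and pruning. Gehrke et al.~\cite{GHLP12} generalized their argument to crowd-blending mechanisms, and Bharadwaj and Cormode~\cite{BC22} developed sampling and thresholding for histograms. These results rely on crowds of records that the mechanism treats alike. Our datasets need contain no such records. Carlini et al.~\cite{CJZ22} observed experimentally, for learned models, that removing the most exposed records exposes others.

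Node privacy and privacy for joins have been obtained through projections, Lipschitz extensions and truncation~\cite{BBDS13,KNRS13,CZ13,DFY22}. These methods reduce sensitivity and then add noise. Several are efficient, but they do not promise answers that are exact for a sub-dataset.

The closest work concerns mechanisms that evaluate a function only on large subsets of the input. Fang, Dong and Yi~\cite{FDY22} treated monotone real functions, scoring outputs by numbers of deletions in the exponential mechanism~\cite{MT07}. Linder et al.~\cite{LRSS25} handled all real functions with a finite range $\mathcal Y$, using a noisy lower bound on the size of the subsets. Their output lies between the extreme nearby values, with $\lambda=O(\log(|\mathcal Y|/\beta)/\epsilon)$ under pure privacy. Afzali, Ashtiani and Smith~\cite{AAS26} obtained a point in the convex hull for $m$-dimensional functions, with $\lambda=O(m^3\log(|\mathcal Y|/\beta)/\epsilon)$. Both papers improve the dependence on $|\mathcal Y|$ when $\delta>0$. Their bounds on $\lambda$ are smaller than ours and hold for every function. They give a weaker guarantee on the output, as Proposition~\ref{prop:distinct} shows they must. Algorithm~\ref{alg:main} owes its design to this line of work. In~\cite{AAS26} a point of high score exists by Helly's theorem, which needs convexity. Theorem~\ref{thm:reserve} takes its place here. To our knowledge, no published mechanism gives the guarantee of Theorem~\ref{thm:main} for subgraph counts or joins.

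Our proofs borrow several techniques. Setting aside a small reserve that can correct any small change is the idea of the absorbing method~\cite{RRS06}. Lemma~\ref{lem:mask} is modeled on round elimination in communication complexity~\cite{MNSW98,SV08}, with the degree in the role of the number of rounds. In Lemma~\ref{lem:blocks}, treating mixed terms by induction on the degree follows Brauer~\cite{Bra45}, and obtaining equal subset sums from sunflowers follows Erd\H{o}s and S\'ark\"ozy~\cite{ES92}. That lemma also uses the permutation families of Kuperberg, Lovett and Peled~\cite{KLP17}.

\section{Conclusions}\label{sec:concl}

For integer workloads of fixed arity, both of our questions have a positive answer. Suppression alone gives differential privacy, and the number of suppressed individuals is polynomial in the length of the output, in $1/\epsilon$ and in $\log(1/\delta)$. An individual does not need others who resemble them. It is enough that a small reserve can make up for their absence, and bounded arity guarantees such a reserve. Without a bound on arity, the cost can be exponential in the length of the output.

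We leave open the true exponent, and in particular whether it must grow with $r$. It would also be useful to know which workloads, starting with small subgraph counts, have an exact release that runs in polynomial time.

\appendix
\section{Proofs}

We prove the three lemmas, which are independent of one another, and then the reserve theorem.

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

\mypara{The distribution.}
Set $B_r=Q$, and for $h=r,r-1,\dots,1$ set
\[
M_h=B_h^6,\qquad B_{h-1}=M_h^h\,(B_h+h+1).
\]
Let $L=M_1\cdots M_r$. Then $L\le Q^{a_r}$ for an integer $a_r$ that depends only on $r$. Since $B+6\log B+2\le B^4$ for $B\ge2$, and $B_h\ge Q$,
\begin{equation}\label{eq:M}
\frac{B_h+\log M_h+2}{M_h}\le\frac1{Q^2}.
\end{equation}

Build a tree of intervals. The root is $[L]$ and has height $r$. A node of height $h\ge1$ is divided into $M_h$ consecutive intervals of equal length, which are its children. The nodes of height $0$ are single points.

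A \emph{cut} of a node $v$ is a pair $(i,\sigma)\in v\times\{0,1\}$. Its \emph{prefix} is $v(i,\sigma)=\{x\in v:x<i+\sigma\}$. Independently for every node $v$ other than the root, draw a bit $A_v$ that equals $1$ with probability $1/Q$, and an independent uniform cut $(i_v,\sigma_v)$. If $A_v=1$, the node contributes the set $v\sm v(i_v,\sigma_v)$. Otherwise it contributes nothing. Let $H_v$ be the union of the contributions of the proper descendants of $v$. Define $\cH$ as the law of $H_{[L]}$.

Each point lies in $r$ nodes other than the root. This proves the first assertion.

\mypara{The induction.}
Let $\MI$ denote mutual information in bits. We prove the following claim. If $v$ has height $h$, if $F$ is a function of degree $h$ with $B_h$ bits on the subsets of $v$, and if $(i,\sigma)$ is a uniform cut of $v$ independent of $H_v$, then
\begin{equation}\label{eq:claim}
\MI\bigl(\sigma;\,F(v(i,\sigma)\sm H_v)\mid i\bigr)\le 2h/Q .
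\end{equation}
For $h=0$ the function is constant. Let $h\ge1$, write $M=M_h$ and $B=B_h$, and let $v_1,\dots,v_M$ be the children of $v$ from left to right. We abbreviate the subscript $v_j$ to $j$. The variables $\Omega_j=(A_j,i_j,\sigma_j,H_j)$ are independent. The set $W_j=v_j\sm H_v$ is a function of $\Omega_j$:
\[
W_j=\begin{cases}v_j(i_j,\sigma_j)\sm H_j&\text{if }A_j=1,\\ v_j\sm H_j&\text{if }A_j=0.\end{cases}
\]
Let $\MI_j$ denote mutual information under the condition $A_j=1$, and put
\[
\iota_j=\MI_j\bigl(\sigma_j;\,F(W_1\cup\dots\cup W_j)\mid i_j\bigr).
\]

We first bound the left side of~\eqref{eq:claim} in terms of the $\iota_j$. Take the cut $(i,\sigma)$ independent of all the $\Omega_j$, and condition on $i\in v_j$. Since $A_j$ is independent of $(i,\sigma)$, further conditioning on $A_j$ cannot decrease the mutual information. The case $A_j=1$ has probability $1/Q$ and contributes at most $1/Q$, because $\sigma$ is one bit. In the case $A_j=0$, the argument of $F$ is
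\[
W_1\cup\dots\cup W_{j-1}\cup\bigl(v_j(i,\sigma)\sm H_j\bigr).
\]
Together with $(i,\sigma)$, this set has the law of $(W_1\cup\dots\cup W_j,\,i_j,\,\sigma_j)$ given $A_j=1$. Hence the left side of~\eqref{eq:claim} is at most
\begin{equation}\label{eq:reduce}
\frac1Q+\frac1M\sum_{j=1}^M\iota_j .
\end{equation}

Next we split $F$ according to the children that a monomial meets. For nonempty $\Gamma\subseteq[M]$, let
\[
C_\Gamma=\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\sm\Gamma'|}\,F\Bigl(\bigcup_{l\in\Gamma'}W_l\Bigr).
\]
This is the sum of the coefficients of those monomials that lie in $\bigcup_{l\in\Gamma}W_l$ and meet each $W_l$ with $l\in\Gamma$. It vanishes when $|\Gamma|>h$. Put
\[
Y=\sum_{l=1}^M C_{\{l\}},\qquad C=(C_\Gamma)_{2\le|\Gamma|\le h}.
\]
Then
\[
F(W_1\cup\dots\cup W_j)=F(\emptyset)+Y-\sum_{l>j}C_{\{l\}}+\sum_{\Gamma\subseteq[j],\ |\Gamma|\ge2}C_\Gamma
\]
is a function of $Y$, $C$ and $\Omega_{>j}$. By data processing and the chain rule,
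\begin{equation}\label{eq:split}
\iota_j\le\MI_j(\sigma_j;\,C,\Omega_{>j}\mid i_j)+\MI_j(\sigma_j;\,Y\mid C,\Omega_{>j},i_j).
\end{equation}

The first term of~\eqref{eq:split} is at most $\MI_j(\sigma_j;C,\Omega_{\ne j}\mid i_j)$, which equals $\MI_j(\sigma_j;C\mid i_j,\Omega_{\ne j})$ by independence. Fix $\Omega_{\ne j}$. Each entry of $C$ is now a function of $W_j$ of degree $h-1$, because each of its monomials has a variable outside $v_j$. There are at most $M^h$ entries, each with $B+h$ bits. By (F3), $C$ is equivalent to one function of degree $h-1$ with $B_{h-1}$ bits. Given $A_j=1$, its argument is $v_j(i_j,\sigma_j)\sm H_j$. By the induction hypothesis, the first term is at most $2(h-1)/Q$.

For the second term, note that $|Y|<M2^{B+1}$, so the entropy of $Y$ is at most $B+\log M+2$. The chain rule gives
\begin{align*}
B+\log M+2&\ge\sum_{j}\MI(Y;\Omega_j\mid C,\Omega_{>j})
\ge\sum_j\MI(Y;\sigma_j\mid C,\Omega_{>j},A_j,i_j)\\
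&\ge\frac1Q\sum_j\MI_j(Y;\sigma_j\mid C,\Omega_{>j},i_j).
\end{align*}
By~\eqref{eq:M}, the average over $j$ of the second term is at most $1/Q$. So~\eqref{eq:reduce} is at most $1/Q+2(h-1)/Q+1/Q$, which proves~\eqref{eq:claim}.

\mypara{From information to distance.}
Apply~\eqref{eq:claim} at the root. Let $\tau_i$ be the distance between $F([i-1]\sm H)$ and $F([i]\sm H)$. Each of these two laws is at distance $\tau_i/2$ from their equal mixture. By Pinsker's inequality, the mutual information for this value of $i$ is at least $\tau_i^2/2$. So the average of $\tau_i^2$ is at most $4r/Q$, and the second assertion follows by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:clean}}\label{app:clean}

Draw $P'$ samples, and let $N$ be the least number of deletions after which the property holds. By heredity, changing one sample changes $N$ by at most one. McDiarmid's inequality~\cite{McD89} then states that each of the events $N\ge\Ex N+s$ and $N\le\Ex N-s$ has probability at most $e^{-2s^2/P'}$, for $s\ge0$. Since $\Pr[N=0]\ge1/2$, the lower tail bound gives $\Ex N\le\sqrt{P'}$. By the upper tail bound, except with probability $e^{-2K}\le4^{-K}$,
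\[
N\le2\sqrt{P'K}=\frac{P'}{4P}.
\]
Suppose this holds, and mark the positions of a smallest set of deletions. Choose $P$ of the $P'$ positions uniformly at random. The probability that at least $K$ of them are marked is at most $\binom PK(4P)^{-K}\le4^{-K}$. The chosen positions that are not marked carry a subsequence with the property. Finally, without any conditioning, the chosen positions carry $P$ independent samples. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

We use two published results.
\begin{itemize}
\item \emph{The sunflower lemma}~\cite{ER60}. Among more than $w!\,(q-1)^w$ distinct sets of size $w$, there are $q$ sets whose pairwise intersections are all equal.
\item \emph{Uniform families of permutations}~\cite{KLP17}. For fixed $d$ and every $q\ge\max\{d,2\}$, there is a family of $q^{O(1)}$ permutations of $[q]$ that is $d$-wise uniform. This means that a uniformly chosen member maps each $d$-tuple of distinct points to an exactly uniform $d$-tuple of distinct points.
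\end{itemize}
We argue by induction on $d$. Constants in $O(1)$ depend only on $d$.

\mypara{Degree one.}
Let $w=b+1$, and suppose there are at least $2qw^2$ variables. Then there are at least $(2qw)^w$ sets of size $w$, and $\phi$ takes fewer than $2^w$ values. So more than $w!\,(q-1)^w$ of these sets share one value. Take $q$ of them as in the sunflower lemma, and remove their common intersection. The remaining sets are disjoint, nonempty and of equal size, and the sum of the coefficients $\phi_{\{x\}}$ is the same over each. They are as required.

\mypara{Setup for degree $d\ge2$.}
We may assume $q\ge d$, since surplus blocks can be dropped. Let $\pi_1,\dots,\pi_t$ be a $d$-wise uniform family of permutations of $[q]$, with $t=q^{O(1)}$. Choose an integer $J=(qb)^{O(1)}$ such that
\begin{equation}\label{eq:J}
J\ge2t(b'+1)^2,\qquad\text{where } b'=(q+1)^d\,(b+d+\lceil\log J\rceil+1).
\end{equation}
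Set $u_d=q$, and for $p=d,\dots,1$ set
\[
b_p=(Ju_p+1)^d\,(b+d+1),\qquad u_{p-1}=(u_pb_p)^{e_{d-1}} .
\]
Then $Ju_0\le(qb)^{e_d}$ for a suitable $e_d$. Take $J$ disjoint \emph{groups} of $u_0$ variables each, numbered $1,\dots,J$. All other variables are absent from now on.

To \emph{coarsen} a group is to choose disjoint nonempty blocks of equal size in it, to treat each block as one new variable, and to make the rest of the group absent. By (F2), the resulting function still has degree $d$ and $b$ bits. We keep calling it $\phi$. The coefficient of a new monomial is the sum of the old coefficients obtained by replacing each of its blocks with a nonempty subset of that block.

The \emph{type} of a monomial is the set of groups that it meets. A type $\Gamma$ is \emph{symmetric in} $j\in\Gamma$ if the coefficients of type $\Gamma$ are invariant under all permutations of the variables of group $j$. Coarsening preserves this property. For a group other than $j$, this follows directly from the description of the new coefficients. For group $j$, it follows because the blocks have equal size, so every permutation of the blocks is induced by a permutation of the old variables.

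\mypara{Making the mixed terms symmetric.}
We make $d$ passes. Pass $p$ coarsens the groups $j=1,\dots,J$, in this order, from $u_{p-1}$ variables to $u_p$ variables. It ensures that every type $\Gamma$ with $|\Gamma|\ge\max\{2,p\}$ is symmetric in its $p$-th largest element.

Consider the step for group $j$ in pass $p$. A monomial relevant to this step has the form $E\cup M\cup N$. Here $E$ lies in groups before $j$, the set $M$ is a nonempty subset of group $j$, and $N$ lies in groups after $j$ and meets exactly $p-1$ of them. Moreover $E\cup N$ is nonempty. We may assume $|E\cup N|\le d-1$, since the coefficient is zero otherwise.

Call $N$ \emph{standard} if its part in each group is an initial segment of that group's variables. By the earlier passes, the type of $E\cup M\cup N$ is symmetric in every group that $N$ meets. So replacing $N$ by the standard set with the same number of variables in each group does not change the coefficient. It is therefore enough to treat standard $N$.

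The groups before $j$ have already been coarsened to $u_p$ variables, and a standard $N$ uses only the first $d\le u_p$ variables of any group. So there are at most $(Ju_p+1)^d$ pairs $(E,N)$ to treat. For each pair, define a function on the subsets $X$ of group $j$ by
\[
\psi_{E,N}(X)=\sum_{\emptyset\ne M\subseteq X}\phi_{E\cup M\cup N}
=\sum_{G\subseteq E\cup N}(-1)^{|(E\cup N)\sm G|}\bigl(\phi(G\cup X)-\phi(G)\bigr).
\]
It has degree $d-1$ by the first expression and $b+d$ bits by the second. Pack all these functions into one function with $b_p$ bits. The induction hypothesis gives $u_p$ disjoint nonempty blocks of equal size in group $j$, such that the value of each $\psi_{E,N}$ on a union of blocks depends only on the number of blocks. Coarsen group $j$ to these blocks. The new coefficients $\phi_{E\cup M\cup N}$ are the coefficients of the coarsened $\psi_{E,N}$, so they depend on $M$ only through $|M|$. This is the required symmetry.

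After pass $d$, each group has $q$ variables, and every type with at least two groups is symmetric in all of its groups. (Types with more than $d$ groups have only zero coefficients.)

\mypara{Making the remaining terms symmetric.}
Name the variables $(j,\alpha)$, with $j\in[J]$ and $\alpha\in[q]$. For $M\subseteq[q]$ with $1\le|M|\le d$, and for $G\subseteq[J]$, let
\[
z_M(G)=\sum_{j\in G}\phi_{\{j\}\times M}.
\]
Each $z_M$ has degree one in $G$, and $|z_M|<J2^{b+d}$. So all of them pack into one function with $b'$ bits. By~\eqref{eq:J} and the case of degree one, there are disjoint nonempty sets $G_1,\dots,G_t\subseteq[J]$ such that $z_M(G_s)$ is a number $z(M)$ that does not depend on $s$. Define
\[
X_\alpha=\{(j,\pi_s(\alpha)) : s\in[t],\ j\in G_s\},\qquad\alpha\in[q].
\]
Expanded into the original variables, these sets are disjoint and nonempty. They have equal size, because all variables of one group stand for equally many original variables.

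Let $I\subseteq[q]$. The set $\bigcup_{\alpha\in I}X_\alpha$ contains exactly $|I|$ variables of every group in $\bigcup_sG_s$, and none of any other group. By the symmetry obtained above, the total contribution of the monomials that meet at least two groups depends only on $|I|$. The monomials that meet exactly one group contribute
\[
\sum_{\substack{M\subseteq I\\ 1\le|M|\le d}}\ \sum_{s=1}^t z(\pi_s(M)).
\]
By $d$-wise uniformity, the inner sum depends only on $|M|$. So this contribution also depends only on $|I|$. The empty monomial contributes a constant. \qed

\subsection{Proof of Theorem~\ref{thm:reserve}}\label{app:reserve}

\mypara{Parameters.}
With $a_r$ from Lemma~\ref{lem:mask} and $e_d$ from Lemma~\ref{lem:blocks}, set in this order
\[
c=2a_r,\qquad d=rc,\qquad K=b+2,\qquad P=(Kb)^{e_d},\qquad P'=64P^2K .
\]
Let $Q$ be the least integer such that
\begin{equation}\label{eq:Q}
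Q\ge(P')^d(b+1),\qquad Q\ge\max\{16,(rP)^2\},\qquad
P'\Bigl(2\sqrt{\tfrac rQ}+\tfrac{2(k+1)r}{Q}\Bigr)\le\frac12 .
\end{equation}
Take $L$ and $\cH$ from Lemma~\ref{lem:mask} for $r$ and $Q$. Since $c$ and $d$ depend only on $r$, we have $kL\le kQ^{a_r}\le(kb)^{c_r}$ for an integer $c_r$ that depends only on $r$.

In what follows, $T$ ranges over the subsets of $V$ of size at most $k$. For a sequence $H_1,H_2,\dots$ of subsets of $[L]$, we write $H_I=\bigcup_{u\in I}H_u$.

\mypara{Step 1: choosing the reserve.}
We construct disjoint sets $E_1,\dots,E_L\subseteq V$ of size at most $k$, some of which may be empty. Suppose $E_1,\dots,E_{i-1}$ have been chosen, and let $Z_{i-1}$ be their union. For $X\subseteq[i]$, define
\[
R_{i,T}(X)=\bigcup_{x\in X,\ x<i}E_x\ \cup\ \begin{cases}T\sm Z_{i-1}&\text{if }i\in X,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Draw $H_1,\dots,H_{P'-1}$ independently from $\cH$, and consider the vector
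\[
F_{i,T}(X)=\bigl(g(R_{i,T}(X\sm H_I))\bigr)_{I\subseteq[P'-1],\ |I|\le d}.
\]
Let
\[
\Delta_i(T)=\Ex_{H_1,\dots,H_{P'-1}}\ \TV\bigl(F_{i,T}([i-1]\sm H),\,F_{i,T}([i]\sm H)\bigr),
\]
where the two laws are taken over a further sample $H\sim\cH$. The number $\Delta_i(T)$ is determined by $T$ and $E_1,\dots,E_{i-1}$. Let $T_i$ maximize it, and set $E_i=T_i\sm Z_{i-1}$. The construction is deterministic.

With all $L$ sets chosen, fix $H_1,\dots,H_{P'-1}$ and define, for $X\subseteq[L]$,
\[
F(X)=\Bigl(g\Bigl(\bigcup_{x\in X\sm H_I}E_x\Bigr)\Bigr)_{I\subseteq[P'-1],\ |I|\le d}.
\]
The sets $E_x$ are disjoint, so each entry has degree $r$ by (F2). There are at most $(P')^d$ entries, so by (F3) and~\eqref{eq:Q} they pack into $Q$ bits. On the subsets of $[i]$, the function $F$ coincides with $F_{i,T_i}$. Apply Lemma~\ref{lem:mask} to $F$ and take the expectation over $H_1,\dots,H_{P'-1}$. The average of $\Delta_i(T_i)$ over $i$ is then at most $2\sqrt{r/Q}$. By the choice of $T_i$, there is an index $i$ such that
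\begin{equation}\label{eq:allT}
\Delta_i(T)\le2\sqrt{r/Q}\qquad\text{for every }T.
\end{equation}
Fix this $i$, and let $Z=Z_{i-1}$. Then $|Z|+k\le kL\le(kb)^{c_r}$. Write $R_T$ for $R_{i,T}$. When $X\subseteq[i-1]$, the set $R_T(X)$ does not depend on $T$, and we write it as $R(X)$.

\mypara{Step 2: a hereditary property.}
Let
\[
\Lambda_T=\{i\}\cup\{x<i:E_x\cap T\ne\emptyset\}.
\]
Then $|\Lambda_T|\le k+1$, and
\begin{equation}\label{eq:contain}
T\subseteq R_T(X)\subseteq Z\cup T\qquad\text{whenever }\Lambda_T\subseteq X\subseteq[i].
\end{equation}
Say that a sequence $H_1,\dots,H_p$ of subsets of $[L]$ \emph{hides} $T$ if both of the following hold for every $u\in[p]$.
\begin{itemize}
\item[(a)] $H_u$ is disjoint from $\Lambda_T$.
\item[(b)] There is a set $H'\subseteq[L]$, disjoint from $\Lambda_T$, such that for all $I\subseteq[p]\sm\{u\}$ with $|I|\le d$,
\begin{equation}\label{eq:twin}
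g\bigl(R_T([i]\sm(H'\cup H_I))\bigr)=g\bigl(R([i-1]\sm(H_u\cup H_I))\bigr).
\end{equation}
\end{itemize}
This property is hereditary, since deleting an entry only removes conditions.

We claim that $P'$ independent samples from $\cH$ hide $T$ with probability at least $1/2$. Fix $u$. By Lemma~\ref{lem:mask}, condition (a) fails with probability at most $(k+1)r/Q$. For (b), condition on the other $P'-1$ samples and use them to form $F_{i,T}$. By an optimal coupling, we can draw $H'\sim\cH$ jointly with $H_u$ so that the probability of $F_{i,T}([i]\sm H')\ne F_{i,T}([i-1]\sm H_u)$ equals the total variation distance of the two sides. If the two sides are equal and $H'$ misses $\Lambda_T$, then (b) holds. Averaging over the other samples, (b) fails with probability at most $\Delta_i(T)+(k+1)r/Q$. A union bound over $u$, together with~\eqref{eq:allT} and~\eqref{eq:Q}, proves the claim.

\mypara{Step 3: one pool for all obstructions.}
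Suppose that no value $y$ satisfies the theorem with this $Z$. Then every integer $y$ with $|y|<2^b$ has an \emph{obstruction} $T_y$, that is, a set of size at most $k$ such that no $R$ with $T_y\subseteq R\subseteq Z\cup T_y$ has $g(R)=y$. Fix one obstruction for each $y$. There are fewer than $2^{b+1}$ of them.

Draw $H_1,\dots,H_P$ independently from $\cH$, and consider two events.
\begin{itemize}
\item[(i)] For every $y$, the sequence hides $T_y$ after deleting fewer than $K$ entries.
\item[(ii)] Every $x\in[L]$ lies in at most $c$ of the sets $H_u$.
\end{itemize}
By Step~2 and Lemma~\ref{lem:clean}, event (i) fails with probability at most $2^{b+1}\cdot2\cdot4^{-K}\le1/4$. By~\eqref{eq:Q}, event (ii) fails with probability at most
\[
L\,(rP/Q)^{c+1}\le Q^{a_r}\,Q^{-(2a_r+1)/2}=Q^{-1/2}\le1/4 .
\]
Fix a sequence for which both events hold.

\mypara{Step 4: the common answer.}
For $I\subseteq[P]$, let
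\[
\phi(I)=g\bigl(R([i-1]\sm H_I)\bigr).
\]
By (ii), whether a given individual belongs to the argument of $g$ depends on at most $c$ of the $P$ variables. By (F2), $\phi$ has degree $rc=d$ and $b$ bits. Lemma~\ref{lem:blocks} with $q=K$ gives disjoint nonempty sets $X_1,\dots,X_K\subseteq[P]$ on which $\phi$ takes one common value $y$.

Let $T=T_y$. By (i), there is a set $G\subseteq[P]$ that omits fewer than $K$ indices and such that $(H_u)_{u\in G}$ hides $T$. Some $X_\alpha$ is contained in $G$. Pick $u\in X_\alpha$, and take $H'$ from condition (b).

View the two sides of~\eqref{eq:twin} as functions of $I\subseteq G\sm\{u\}$. Both have degree $d$, again by (ii) and (F2), and they agree whenever $|I|\le d$. By (F1), they agree for all $I$. Taking $I=X_\alpha\sm\{u\}$ gives
\[
g\bigl(R_T([i]\sm(H'\cup H_I))\bigr)=\phi(X_\alpha)=y .
\]
By (a) and (b), the set $H'\cup H_I$ is disjoint from $\Lambda_T$. So by~\eqref{eq:contain}, the argument of $g$ contains $T$ and is contained in $Z\cup T$. This contradicts the choice of $T_y$, and the theorem follows. \qed

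\end{document}
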